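# A Short Proof of the Mean Integrated Squared Error Expansion of the Gamma Kernel Estimator for Positive Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouezmarni and Rombouts (2006) state that the gamma kernel density estimator has the same first order mean integrated squared error for α-mixing data as for i.i.d. data. We give a short and complete proof under their conditions. The marginal density is twice continuously differentiable on $[0,\infty)$ with a finite bias constant, the local dependence functions are uniformly Lipschitz, and the mixing coefficients are $O(i^{-\beta})$ with $\beta>3/2$. One inequality, obtained by attaching random signs to the kernels on a grid, accounts for all the dependence: for bandwidth $b$, the integrated covariance at lag $i$ is at most a constant times $\alpha(i)^{2/3}b^{-1/3}$. No separation of short and long lags is needed. A two-line addition shows that uniformly bounded local dependence functions and $\beta>4/3$ suffice.

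**Key words:** Gamma kernel, Mean integrated squared error, Mixing process, Covariance inequality, Random signs.

## 1 Introduction

Transaction durations, realized volatilities and many other economic series are positive, serially dependent and concentrated near zero. A symmetric kernel estimator of their marginal density loses mass across the origin. For i.i.d. data, Chen (2000) avoids this by smoothing with gamma densities, and he derives the mean integrated squared error (MISE) of the resulting estimator. Bouezmarni and Rombouts (2006, 2010) carry the estimator over to stationary α-mixing processes. The principal result of their 2006 paper, Theorem 1, says that dependence leaves the two leading terms of the MISE unchanged. All our comparisons are with that version.

Their proof takes the bias and the variance from Chen (2000) and studies the covariances at a fixed point $x$. Short lags are handled by a lemma of Bosq on Lipschitz joint densities, long lags by Billingsley's inequality, and the cut between the two ranges is then tuned. The resulting bound has the form $a+a'/x$, with $a$ and $a'$ free of $x$. It settles the error at each $x>0$, but it is integrable neither at zero nor at infinity, so the passage to the MISE requires a further argument. Daayeb, Khardani and Ouimet (2025) use a similar separation of lags for the pointwise error of the Dirichlet kernel estimator. Belzile, Genest, Ouimet and Richards (2025) obtain the pointwise error for Wishart kernels under mixing. Ouimet (2026) studies integrated risks of the unmodified gamma kernel estimator, for i.i.d. data with compact support.

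The purpose of this paper is to show that the proof becomes simpler if one integrates over $x$ before summing over the lags. The integral of the lag $i$ covariance over $[0,\delta]$ is at most a constant times $\delta$. Its integral over $[\delta,\infty)$ is at most a constant times $\alpha(i)(b\delta)^{-1/2}$. Equating the two bounds gives $\alpha(i)^{2/3}b^{-1/3}$, and $i^{-2\beta/3}$ is summable precisely when $\beta>3/2$. Thus Bosq's lemma and the cut in the lags disappear, and so does the problem of integrability. We also derive the integrated bias and variance from scratch. The asymptotic normality and almost sure convergence results of Bouezmarni and Rombouts are not considered here.

Several ideas are borrowed. Rio (2017, Chapter 1) uses random signs to bound the integrated variance of projection estimators under α-mixing, and we adapt this device to a grid of gamma kernels. Our bound on $[\delta,\infty)$ could also be deduced from the covariance inequality for Hilbert space valued variables of Dehling and Philipp (1982), but the direct argument is elementary. The formula for the squared kernel is that of Chen (2000). Dominating a Taylor remainder by a maximal function is standard in approximation theory, see Ditzian and Totik (1987).

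Section 2 recalls the estimator and lists three properties of its kernel. Section 3 states the conditions and the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Gamma kernel estimator

Let $X_1,\dots,X_n$ come from a strictly stationary process with marginal density $f$ on $[0,\infty)$. Write $p_\rho(u)=u^{\rho-1}e^{-u}/\Gamma(\rho)$. For a bandwidth $b>0$, the estimator is

$$\hat f(x)=\frac1n\sum_{j=1}^nK_x(X_j),\qquad K_x(t)=\frac1b\,p_{\rho_b(x)}(t/b), \tag{1}$$

where

$$\rho_b(x)=\begin{cases}x/b&\text{if }x\ge 2b,\\ \frac14(x/b)^2+1&\text{if }0\le x<2b.\end{cases} \tag{2}$$

So $K_x$ is the gamma density with shape $\rho_b(x)$ and scale $b$. The function $\rho_b$ is increasing and satisfies $\rho_b(x)\ge\max(1,x/b)$. We regard $K_x(t)$ mainly as a function of $x$.

**Lemma 1. (properties of the kernel)**

*There is an absolute constant $c$ such that, for all $b>0$ and $t>0$,*

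*(a) $K_x(t)\le c\min\{b^{-1},(bx)^{-1/2}\}$ for all $x\ge0$;*

*(b) $\int_0^\infty K_x(t)\,dx\le c$;*

*(c) for every $y>0$, the set $\{x\ge0:K_x(t)>y\}$ is an interval, possibly empty.*

## 3 Convergence properties

Let $f_i$ be the density of $(X_1,X_{1+i})$, and call $g_i(s,t)=f_i(s,t)-f(s)f(t)$ the local dependence function. The mixing coefficient $\alpha(i)$ is the supremum of $|P(A\cap A')-P(A)P(A')|$ over $k\ge1$, $A\in\sigma(X_j,\,j\le k)$ and $A'\in\sigma(X_j,\,j\ge k+i)$. The two conditions below are those of Bouezmarni and Rombouts (2006).

**Condition 1. (local dependence)**

There is a constant $l$ such that $|g_i(z')-g_i(z)|\le l\|z'-z\|$ for all $i\ge1$ and $z,z'\in[0,\infty)^2$.

**Condition 2. (mixing rate)**

There are constants $\gamma,\beta>0$ such that $\alpha(i)\le\gamma i^{-\beta}$ for all $i\ge1$.

The expansion involves the constants

$$B=\frac14\int_0^\infty x^2f''(x)^2\,dx,\qquad V=\frac1{2\sqrt\pi}\int_0^\infty x^{-1/2}f(x)\,dx .$$

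**Theorem 1. (mean integrated squared error)**

*Let $f$ be twice continuously differentiable on $[0,\infty)$ with $B<\infty$. Assume Conditions 1 and 2 with $\beta>3/2$, and let $b\to0$ and $nb^{1/2}\to\infty$. Then $V<\infty$ and*

$$E\int_0^\infty(\hat f(x)-f(x))^2dx=b^2B+n^{-1}b^{-1/2}V+o(b^2)+o(n^{-1}b^{-1/2}). \tag{3}$$

*The sum of the two leading terms is minimized by $b^*=(V/(4B))^{2/5}n^{-2/5}$, and for this bandwidth*

$$E\int_0^\infty(\hat f(x)-f(x))^2dx\sim\frac5{4^{4/5}}V^{4/5}B^{1/5}n^{-4/5}. \tag{4}$$

The finiteness of $B$ is implicit in the original statement, where this integral is the coefficient of $b^2$. That statement has the remainder $o(b)$. We prove the stronger $o(b^2)$, which is what (4) requires.

To isolate the role of dependence, put

$$r_i(x)=\operatorname{cov}(K_x(X_1),K_x(X_{1+i})),\qquad R_i=\int_0^\infty r_i(x)\,dx,\qquad i\ge0 .$$

These integrals converge absolutely, by Lemma 1(a), (b) and $|r_i(x)|\le EK_x(X_1)^2\le(c/b)EK_x(X_1)$. The next inequality is the core of the proof. It needs no smoothness.

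**Proposition 1. (integrated covariance)**

*There is an absolute constant $C$ such that, if $i\ge1$ and $|g_i|\le G$, then for every $b>0$*

$$|R_i|\le(G+C)\,\alpha(i)^{2/3}\,b^{-1/3}. \tag{5}$$

Under the conditions of Theorem 1, dependence therefore changes the MISE by $O(n^{-1}b^{-1/3})$, while the variance term has order $n^{-1}b^{-1/2}$. The gap between these orders can be used to relax the conditions.

**Corollary 1. (weaker conditions)**

*Theorem 1 remains true if Conditions 1 and 2 are replaced by $\sup_{i\ge1}\|g_i\|_\infty<\infty$ and $\sum_i\alpha(i)^{3/4}<\infty$. The latter holds under Condition 2 with $\beta>4/3$.*

## 4 Conclusion

For the gamma kernel estimator, the effect of α-mixing on the MISE is controlled by one inequality, applied separately at each lag. That inequality uses a bound on the local dependence function and the three properties in Lemma 1, and nothing else about the gamma family. It therefore applies to any family of probability kernels with these properties. We do not know whether the exponent $4/3$ in Corollary 1 is the best possible.

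## Appendix

Apart from Stirling's formula, we quote two classical results.

*Billingsley's inequality* (Bosq, 1998, Corollary 1.1). For bounded measurable $\varphi$ and $i\ge1$,

$$|\operatorname{cov}(\varphi(X_1),\varphi(X_{1+i}))|\le4\alpha(i)\|\varphi\|_\infty^2 .$$

*The Hardy–Littlewood maximal theorem* (Stein, 1970, Chapter I). If $h\in L^2(\mathbb R)$, then $h^*\in L^2(\mathbb R)$, where $h^*(x)$ is the supremum of the averages of $|h|$ over bounded intervals containing $x$.

### Proof of Lemma 1

(a) For $\rho\ge1$, the maximum of $p_\rho$ is $(\rho-1)^{\rho-1}e^{1-\rho}/\Gamma(\rho)$, with $0^0=1$. This is continuous in $\rho$ and, by Stirling's formula, asymptotic to $(2\pi\rho)^{-1/2}$. Hence $p_\rho\le c_0\rho^{-1/2}$ for an absolute constant $c_0$. Now use $\rho_b(x)\ge\max(1,x/b)$.

(b) By (a), the integral over $[0,2b]$ is at most $2c_0$. Let $P_\rho$ be the distribution function of $p_\rho$. Integration by parts gives $p_{\rho+1}=P_\rho-P_{\rho+1}$, so the sum below telescopes:

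$$\int_{2b}^\infty K_x(t)\,dx=\int_1^2\sum_{j\ge1}p_{s+j}(t/b)\,ds\le\int_1^2P_s(t/b)\,ds\le1 .$$

Thus $c=2c_0+1$ serves in both (a) and (b).

(c) Since $\log\Gamma$ is convex, $\log p_\rho(t/b)$ is concave in $\rho$. Moreover $\rho_b$ is increasing. ∎

### Proof of Proposition 1

Let $\delta\ge0$ and $M>0$ be such that $K_x(t)\le M$ for all $x\ge\delta$ and $t>0$. Fix $\theta\ge\delta$ and consider the grid $x_k=\theta+k/M$, $k\ge0$.

By Lemma 1(c), $\{x\ge\delta:K_x(t)>y\}$ is an interval. If its length is $\ell(y)$, it contains at most $1+M\ell(y)$ grid points. Integrating over $0<y<M$ and using Lemma 1(b),

$$\sum_kK_{x_k}(t)\le M+M\int_\delta^\infty K_x(t)\,dx\le(1+c)M. \tag{6}$$

Let $\varepsilon_0,\varepsilon_1,\dots$ be independent symmetric signs and put $\varphi_\varepsilon=\sum_k\varepsilon_kK_{x_k}$. By (6), $\|\varphi_\varepsilon\|_\infty\le(1+c)M$ for every choice of signs, and the double series obtained by expanding the covariance below converges absolutely. Averaging over the signs removes its off-diagonal terms, so Billingsley's inequality gives

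$$\Big|\sum_kr_i(x_k)\Big|=\big|E_\varepsilon\operatorname{cov}(\varphi_\varepsilon(X_1),\varphi_\varepsilon(X_{1+i}))\big|\le4(1+c)^2M^2\alpha(i).$$

As $\theta$ runs over $[\delta,\delta+1/M)$, the grid covers $[\delta,\infty)$ exactly once. Integrating over $\theta$,

$$\Big|\int_\delta^\infty r_i(x)\,dx\Big|\le4(1+c)^2M\alpha(i). \tag{7}$$

For $\delta>0$, Lemma 1(a) allows $M=c(b\delta)^{-1/2}$. On $[0,\delta]$ we use $|r_i(x)|=|\iint K_x(s)K_x(t)g_i(s,t)\,ds\,dt|\le G$. With $C=4c(1+c)^2$, we obtain

$$|R_i|\le G\delta+C\alpha(i)(b\delta)^{-1/2}.$$

If $\alpha(i)>0$, take $\delta=\alpha(i)^{2/3}b^{-1/3}$. If $\alpha(i)=0$, let $\delta\to0$. ∎

### Proof of Theorem 1

Let $\xi$ have density $K_x$ and put $m(x)=E\hat f(x)=Ef(\xi)$. By stationarity,

$$E\int_0^\infty(\hat f-f)^2=\int_0^\infty(m-f)^2+\frac{R_0}n+\frac2n\sum_{i=1}^{n-1}\Big(1-\frac in\Big)R_i. \tag{8}$$

The Cauchy–Schwarz inequality gives $\int_1^\infty|f''|\le2\sqrt B$, so $L=\|f'\|_\infty$ is finite. Then $1\ge\int_x^{x+1}f\ge f(x)-L$ shows that $f$ is bounded. In particular $V<\infty$. We treat the terms of (8) from right to left.

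*Covariances.* Integrating $|g_i|$ over the square $z+[0,1]^2$ and using Condition 1, we get $|g_i(z)|-2l\le\iint|g_i|\le2$. So Proposition 1 applies with $G=2+2l$. Since $2\beta/3>1$,

$$\sum_{i\ge1}|R_i|\le(G+C)\gamma^{2/3}b^{-1/3}\sum_{i\ge1}i^{-2\beta/3}=o(b^{-1/2}). \tag{9}$$

*Variance.* We have $R_0=\int EK_x(X_1)^2dx-\int m^2$. Since $m\le\|f\|_\infty$ and, by Lemma 1(b), $\int m\le c$, the second integral is $O(1)$.

Fix $x>0$, let $b\le x/2$ and write $\rho=x/b$. Squaring the kernel gives

$$EK_x(X_1)^2=\frac{\Gamma(2\rho-1)}{b\,2^{2\rho-1}\Gamma(\rho)^2}\,Ef(\eta),$$

where $\eta$ is gamma with shape $2\rho-1$ and scale $b/2$. As $b\to0$, Stirling's formula shows that the fraction is asymptotic to $(4\pi bx)^{-1/2}$. The mean of $\eta$ tends to $x$ and its variance to zero, so $Ef(\eta)\to f(x)$. Hence

$$b^{1/2}EK_x(X_1)^2\to\frac{f(x)}{2\sqrt{\pi x}} .$$

By Lemma 1(a), the left side is at most $c\,x^{-1/2}m(x)$ for all $x,b>0$. Dominated convergence therefore applies on $(0,T]$, and the integral over $(T,\infty)$ is at most $c^2T^{-1/2}$. Letting $b\to0$ and then $T\to\infty$,

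$$b^{1/2}R_0\to V. \tag{10}$$

*Bias.* If $x<2b$, then $E\xi\le2b$ and $|m(x)-f(x)|\le L\,E|\xi-x|\le4Lb$. This range contributes $O(b^3)$ to $\int(m-f)^2$.

If $x\ge2b$, then $\xi$ has mean $x$, variance $bx$ and fourth central moment $3b^2x^2+6b^3x$. Taylor's formula reads

$$f(t)-f(x)-f'(x)(t-x)=\int_x^t(t-u)f''(u)\,du=(t-x)^2q_x(t),$$

where $q_x$ is continuous and $q_x(x)=f''(x)/2$. Put $h(u)=uf''(u)$ for $u\ge0$ and $h(u)=0$ otherwise, so that $h\in L^2$. For $u$ between $x$ and $t$ we have $|t-u|/u\le|t-x|/x$. It follows that $|q_x(t)|\le h^*(x)/x$ for all $t>0$. Therefore

$$\frac{m(x)-f(x)}b=\frac1bE\big[(\xi-x)^2q_x(\xi)\big],\qquad\Big|\frac{m(x)-f(x)}b\Big|\le h^*(x).$$

By the Cauchy–Schwarz inequality,

$$\Big|\frac{m(x)-f(x)}b-\frac x2f''(x)\Big|^2\le(3x^2+6bx)\,E\big(q_x(\xi)-q_x(x)\big)^2 .$$

For almost every $x$ we have $h^*(x)<\infty$, so $q_x$ is bounded and continuous. The right side then tends to zero, because $\xi\to x$ in probability. Since $h^*\in L^2$, dominated convergence yields

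$$b^{-2}\int_0^\infty(m-f)^2\to B. \tag{11}$$

Substituting (9), (10) and (11) in (8) proves (3). Finally, $V>0$, and $B>0$ because no density on $[0,\infty)$ is affine. The derivative of $b^2B+n^{-1}b^{-1/2}V$ vanishes only at $b^{5/2}=V/(4Bn)$, which gives $b^*$ and (4). ∎

### Proof of Corollary 1

Conditions 1 and 2 were used only in (9). Taking $\delta=0$ and $M=c/b$ in (7) gives $|R_i|\le C\alpha(i)/b$. The geometric mean of (5) and this bound, with weights $3/4$ and $1/4$, gives $b^{1/2}|R_i|\le(G+C)\alpha(i)^{3/4}$, where $G=\sup_i\|g_i\|_\infty$. By (5), $b^{1/2}R_i\to0$ for each $i\ge1$. Dominated convergence then gives $\sum_{i\ge1}|R_i|=o(b^{-1/2})$. ∎
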